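# When Single-Gain Adaptive Sliding Mode Control of Euler-Lagrange Systems Is Globally Stable: Thresholds on the Adaptation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conventional adaptive sliding mode control (ASMC) integrates a function of the sliding variable $s$ into one switching gain. Its analysis presumes a constant bound on the uncertainty. For Euler-Lagrange (EL) systems the uncertainty grows quadratically with the state, so this presumption is circular, and gains polynomial in the state have been used to avoid it. This work determines when the conventional controller is nevertheless globally stable. The systems are fully actuated, with the usual uniform bounds on inertia, Coriolis coefficients, gravity, disturbance and reference. With unit-vector switching, equal surface slopes and dissipative friction, every adaptation rate that tends to infinity with $\|s\|$ makes the tracking error globally uniformly ultimately bounded. This covers the law of Plestan *et al.* and the standard monotone law, which then tracks asymptotically. With unequal slopes, componentwise switching or linear negative damping, every superlinear rate suffices. For pure switching control with power-law rates, both thresholds are exact (with at least two joints, or four for componentwise switching). In particular, with unequal slopes the standard unit-vector law diverges on some EL system that has no gravity, friction or disturbance.

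**Index Terms:** Adaptive sliding mode control, Euler-Lagrange systems, global stability, state-dependent uncertainty.

## I. Introduction

### A. Background

ASMC is a widely used way of controlling a mechanical system without a model. The switching gain $K$ is obtained by integrating $\|s\|$ [2], or by a variant that lets $K$ decrease near the sliding surface [3]. The same integration forms the first phase of barrier function schemes [4]. These works assume that the lumped uncertainty is bounded by an unknown constant.

Roy, Basu Roy and Kar [1] observed that, for EL systems, this assumption restricts the state before stability has been proved. They used instead an uncertainty bound that is linear in parameters (LIP) and quadratic in the state, and adapted its coefficients. Adaptation of such bounds goes back to [5]. Roy, Baldi and Fridman [6] showed by example that conventional adaptation can diverge under state-dependent uncertainty, and also designed state-dependent gains. The same objection motivates recent designs [7]. Funnel control [8] and the barrier design of [9] treat unbounded uncertainty through gains that are singular at a prescribed boundary.

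### B. Motivation

These remedies all replace the controller. They leave open whether the conventional controller actually fails on EL systems. Consider

$$\tau=-K\frac{s}{\|s\|},\qquad \dot K=\alpha\|s\|,\qquad s=\dot e+\Omega e, \tag{1}$$

where $e$ is the tracking error. The usual sliding condition asks $K$ to dominate a quadratic function of the state. Along an exponentially growing trajectory, however, $K$ is only linear in the state. A domination argument therefore cannot decide whether (1) is globally stable.

### C. Contribution

For the EL class of [1] and bounded references, the following results are proved.

- Controller (1) achieves global asymptotic tracking if $\Omega=\lambda I$ and friction is dissipative, for all $\alpha,\lambda>0$. Under the same conditions, the law of [3] is globally ultimately bounded. The bound on the uncertainty thus becomes a conclusion.
- One gain with any superlinear adaptation rate is enough for the whole class. No state-dependent term is needed in the gain.
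- For pure switching control, the linear rate in (1) fails on some system if the slopes are unequal, if switching is componentwise (four or more joints), or if negative damping is admitted. Separate gains for three or more joints also fail. So does a constant rate with two or more joints.

To the best of our knowledge, these results are new, except that the negative damping example is of the type given in [6]. The stability proof adapts the energy shaping idea of Takegaki and Arimoto [10] to a growing gain. The main counterexamples use inertia matrices $m(q)I$. Zhao, Zhu and Guo [11] used a matrix of this form to disprove global regulation by scalar-gain PID control. Here $m$ is constructed around a prescribed divergent trajectory.

### D. Organization and Notations

Section II presents the controllers and the stability theorem. Section III applies it to the conventional laws. Section IV proves sharpness, and Section V concludes.

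The Euclidean norm and its induced norm are denoted by $\|\cdot\|$. The symbols $c$ and $\bar c$ denote small and large positive constants, which may change between occurrences. The relation $x\asymp y$ means $cy\le x\le\bar cy$. The mean of a periodic function $k$ is $\langle k\rangle$.

## II. Controller Design

### A. Problem Formulation

Consider

$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)+f(\dot q)+d(t)=\tau,\qquad q\in\mathbb R^n. \tag{2}$$

Here $M$ is symmetric and $C^1$, the maps $C,g,f$ are continuous, and $d$ is measurable. The following hold with unknown positive constants.

**Property 1:** $\dot M-2C$ is skew symmetric.

**Property 2:** $\|g\|\le g_b$, $\|d\|\le\bar d$, $\|f(\dot q)\|\le f_b(1+\|\dot q\|^2)$ and $\dot q^Tf(\dot q)\ge-f_b\|\dot q\|^2$.

**Property 3:** $\mu_1I\le M(q)\le\mu_2I$.

**Property 4:** $\|C(q,\dot q)\|\le C_b\|\dot q\|$.

This class contains that of [1], where $\|f\|\le f_b\|\dot q\|$, and also allows quadratic drag. Friction is called *dissipative* if $\dot q^Tf(\dot q)\ge0$. This includes $f=0$.

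The reference satisfies $q^d,\dot q^d,\ddot q^d\in\mathcal L_\infty$. Let $e=q-q^d$, $\xi=[e^T\ \dot e^T]^T$ and

$$s=\dot e+\Omega e=\dot q+\Omega q-r(t),\qquad r=\dot q^d+\Omega q^d, \tag{3}$$

where $\Omega=\Omega^T>0$. Write $\omega=\lambda_{\min}(\Omega)$ and $\bar r=\sup_t\|r(t)\|$.

### B. Single-Gain ASMC

The control input is

$$\tau=-G_pe-G_d\dot e-Ku, \tag{4}$$

where $G_p,G_d$ are symmetric positive semidefinite and may be zero. Given a boundary layer width $\varpi\ge0$, the switching term has one of two forms.

- **(U) Unit-vector:** $\|u\|\le1$, and $u=s/\|s\|$ when $\|s\|>\varpi$.
- **(C) Componentwise:** $\Omega$ is diagonal, $|u_i|\le1$, and $u_i=\operatorname{sgn}s_i$ when $|s_i|>\varpi$.

Both forms satisfy

$$\|u\|\le\sqrt n,\qquad s^Tu\ge\|s\|-2n\varpi. \tag{5}$$

The scalar gain is only required to obey

$$K\ge0,\qquad \dot K\ge\varphi(\|s\|), \tag{6}$$

where $\varphi\ge-b$ for some $b\ge0$.

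A *solution* consists of locally absolutely continuous $q,\dot q,K$ and a measurable $u$ satisfying these relations almost everywhere (a.e.). The closed loop is

$$M\dot s+Cs=-Ku+\sigma, \tag{7}$$

with

$$\sigma=-G_pe-G_d\dot e-g-f-d-M(\ddot q^d-\Omega\dot e)-C(\dot q^d-\Omega e).$$

As in [1], Properties 2–4 give the LIP bound

$$\|\sigma\|\le\theta_0^*+\theta_1^*\|\xi\|+\theta_2^*\|\xi\|^2. \tag{8}$$

**Remark 1.** Condition (6) is one-sided. The gain may increase arbitrarily fast, and it may decrease at a bounded rate near the sliding surface.

### C. Stability Analysis

**Theorem 1.** *Consider (2), (4), (6) with Properties 1–4 and $q^d,\dot q^d,\ddot q^d\in\mathcal L_\infty$. Assume one of the following.*

- *(H0) Switching is of type (U), $\Omega=\lambda I$, friction is dissipative, and $\varphi(x)\to\infty$ as $x\to\infty$.*
- *(H1) Switching is of type (U) or (C), and $\varphi(x)/x\to\infty$ as $x\to\infty$.*

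*Then there is a constant $\bar\xi$, and for each $R$ there are constants $\xi_R,T_R$, such that every solution with $\|\xi(0)\|\le R$ satisfies*

$$\|\xi(t)\|\le\xi_R\quad(t\ge0),\qquad \|\xi(t)\|\le\bar\xi\quad(t\ge T_R)$$

*on its interval of existence. The constants are the same for all gain signals obeying (6), and hence do not depend on $K(0)$.*

The proof needs three lemmas. Set $\kappa=0$ under (H0) and $\kappa=1$ under (H1). Define

$$E=\tfrac12\dot q^TM\dot q,\qquad X=\max\{\sqrt{2E},\,a\|q\|\},\qquad a=8\sqrt{n\mu_2}\,\|\Omega\|.$$

All estimates below hold a.e. on intervals where $X\ge X_0$, for a large threshold $X_0\ge3$. On such intervals $X\asymp\|\xi\|$. The constants $c,\bar c$ do not depend on the solution and remain valid when $X_0$ is enlarged.

Two absolutely continuous functions have equal derivatives a.e. on the set where they coincide. A maximum or minimum can therefore be differentiated along any active branch. For the same reason, the times with $q=0$ and $X\ge X_0$ form a null set.

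Three cases are distinguished.

- **Case (1):** $\sqrt{2E}\ge a\|q\|$.
- **Case (2):** $\sqrt{2E}<a\|q\|$ and $\|s\|\ge\omega\|q\|/4$.
- **Case (3):** $\sqrt{2E}<a\|q\|$ and $\|s\|<\omega\|q\|/4$.

**Lemma 1.** *In Cases (1) and (2), $\|s\|\ge cX$. In Case (1), $\dot q^Tu\ge\|\dot q\|/4$. Moreover,*

$$\dot X\le\begin{cases}\bar cX-cK&\text{in Case (1)},\\ \bar cX&\text{in Case (2)},\\ -\omega X/2&\text{in Case (3)}.\end{cases} \tag{9}$$

*Proof.* Properties 1–3 give

$$\dot E\le-K\dot q^Tu+\bar c\|\dot q\|X. \tag{10}$$

In Case (1), $\|\dot q\|\asymp X$ and $\|\Omega q\|\le\|\dot q\|/(8\sqrt n)$. For large $X_0$, (3) then gives $\|s-\dot q\|\le\|\dot q\|/(4\sqrt n)$. Hence $\|s\|\ge3\|\dot q\|/4$, and (5) yields

$$\dot q^Tu\ge\|s\|-2n\varpi-\tfrac14\|\dot q\|\ge\tfrac14\|\dot q\|.$$

Since $X\dot X=\dot E$, the first line of (9) follows from (10).

In Case (2), $X=a\|q\|$, so $\|s\|\ge cX$ and $\dot X\le a\|\dot q\|\le\bar cX$.

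In Case (3), (3) gives $\frac{d}{dt}\|q\|\le\|s\|-\omega\|q\|+\bar r\le-\omega\|q\|/2$. ∎

The next lemma treats the switching force as a spring of strength $K$ together with a damper.

**Lemma 2.** *There are locally Lipschitz functions $\Psi(q,\dot q)$ and $P(q)$, with $cE\le\Psi\le\bar cX^2$ and $P\asymp\|q\|$, such that*

$$\dot\Psi+K\dot P\le\bar cX^\kappa\left(X+\frac KX\right). \tag{11}$$

*Proof.* Let $\hat u=\Omega q/\|\Omega q\|$ for type (U), and $\hat u_i=\operatorname{sgn}q_i$ for type (C). Put $\Delta=u-\hat u$. By (3),

$$-\dot q^T\Delta=-s^T\Delta+(\Omega q)^T\Delta-r^T\Delta.$$

For type (U), $\|\Delta\|^2\le2(1-\hat u^Tu)$, so $(\Omega q)^T\Delta\le-\frac12\|\Omega q\|\|\Delta\|^2$. Also,

$$-s^T\Delta\le-\tfrac12\|s\|\|\Delta\|^2+2\varpi\|\Delta\|.$$

This follows from $u=s/\|s\|$ when $\|s\|>\varpi$, and from $\|\Delta\|\le2$ otherwise. Adding these bounds and maximizing over $\|\Delta\|$ gives

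$$-\dot q^T\Delta\le\frac{(\bar r+2\varpi)^2}{2(\|s\|+\|\Omega q\|)}\le\frac{\bar c}{X}. \tag{12}$$

For type (C), $-s_i\Delta_i\le2\varpi$ and $(\Omega q)_i\Delta_i\le0$. Thus $-\dot q^T\Delta\le\bar c$ for both types.

*Under (H0),* take $\Psi=E+\frac12q^TG_pq$ and $P=\|q\|$. Dissipativity and $G_d\ge0$ give $\dot\Psi\le-K\dot q^Tu+\bar cX$. Since $\dot P=\dot q^T\hat u$, (12) implies (11).

*Under (H1),* take $P=\sqrt{q^T\Omega q}$ and $h=\|\Omega q\|/P$ for type (U). Take $P=\sum_i|q_i|$ and $h=1$ for type (C). In both cases

$$\dot P=h\,\dot q^T\hat u,\qquad h\asymp1,\qquad \|\nabla h\|\le\bar c/\|q\|.$$

With $\bar h=4\sqrt n\max h$, define

$$\Psi=\bar hE-(\bar h-h)\min\{E,\,a^2\|q\|^2/2\}.$$

Then $hE\le\Psi\le\bar hE$.

In Case (1), the subtracted term has derivative of magnitude at most $\bar c\|q\|\|\dot q\|$. By (10) and Lemma 1,

$$\dot\Psi+K\dot P\le K\|\dot q\|\left(\sqrt n\,h-\bar h/4\right)+\bar cX^2\le\bar cX^2.$$

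In Cases (2) and (3), $\Psi=hE$ and $|\dot h|\le\bar c$. Therefore

$$\dot\Psi+K\dot P\le-Kh\,\dot q^T\Delta+\bar cX^2\le\bar c(K+X^2).\qquad∎$$

**Lemma 3.** *There is a constant $c_*$ with the following property. If $K(t_c)\ge c_*X(t_c)^2$, then $X(t)\le\bar cX(t_c)e^{-\omega(t-t_c)/2}$ for $t\ge t_c$, as long as $X\ge X_0$.*

*Proof.* Let $Z=\max\{\sqrt{s^TMs},\ \omega\sqrt{\mu_1}\|e\|/2\}$. Then $Z\asymp\|\xi\|\asymp X$. By (8), there is $c_1$ such that $K\ge c_1Z^2$ implies $K/2-\|\sigma\|\ge Z^2$. Suppose $K\ge c_1Z^2$.

On the first branch of $Z$, $\|s\|\ge\max\{4n\varpi,\omega/2\}$ for large $X_0$. Then (5), (7) and Property 1 give

$$Z\dot Z\le\|s\|(\|\sigma\|-K/2)\le-\omega Z^2/2.$$

On the second branch, $\|s\|\le\omega\|e\|/2$, so $\frac d{dt}\|e\|\le-\omega\|e\|/2$.

Thus $\dot Z\le-\omega Z/2$ whenever $K\ge c_1Z^2$, and at these times

$$\frac d{dt}(K-2c_1Z^2)\ge-b+2c_1\omega Z^2>0.$$

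Consequently $K\ge2c_1Z^2$ persists once it holds. Choose $c_*$ so that $c_*X^2\ge2c_1Z^2$. ∎

*Proof of Theorem 1.* Let $J$ be an interval starting at $t_0$ on which $X\ge X_0$, and let $X(t_0)\le R$. We show that the length of $J$ and $\sup_JX$ are bounded in terms of $R$ alone. This proves the theorem, because $X$ then reaches $X_0$ in bounded time and every later excursion starts from $X=X_0$.

By Lemma 1 and the growth of $\varphi$, for any $N$ the threshold $X_0$ can be chosen so that

$$\dot K\ge NX^\kappa\quad\text{in Cases (1) and (2)}. \tag{13}$$

In Case (3), $\dot K\ge-b$. Let $\Gamma(X)=\ln X$ if $\kappa=0$, and $\Gamma(X)=X$ if $\kappa=1$. Then $\Gamma\ge1$ and $\dot\Gamma=X^{\kappa-1}\dot X$. The remaining constants are chosen in the order $L,B,N,X_0$, all independently of $R$.

**Step 1: a lower bound on the gain.** Let $L=1+4(b+1)/\omega$. For large $N$, (9) and (13) give $\frac d{dt}(K-L\Gamma)\ge1$ in all three cases. With $t_1=t_0+L\Gamma(R)$, it follows that

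$$K(t)\ge L\Gamma(X(t))+t-t_1,\qquad t\in J. \tag{14}$$

Up to $t_1$, (9) gives $X\le Re^{\bar cL\Gamma(R)}$. If $J$ ends by then, the claim is proved. Otherwise, let $t_2$ be the first time from $t_1$ onward at which $K\ge c_*X^2$, or the end of $J$ if there is none.

**Step 2: energy per unit gain.** On $[t_1,t_2)$ we have $1\le L\Gamma\le K<c_*X^2$. Define

$$W=P+\frac\Psi K,\qquad \Phi=\ln W+\frac{B\,\Gamma}{K}-\frac14\ln K.$$

Lemma 2 and $\dot K\ge-b$ give

$$K\dot W=\dot\Psi+K\dot P-\frac{\dot K\Psi}{K}\le\bar cX^{1+\kappa}+bW.$$

Further, $W\ge cX^2/K$ in Case (1), and $W\ge cX$ in Cases (2) and (3). Insert these bounds, (9), (13) and $\Gamma/K\le1/L$ into

$$K\dot\Phi=\frac{K\dot W}{W}+B\dot\Gamma-\dot K\left(\frac{B\Gamma}{K}+\frac14\right).$$

Since $b/L\le\omega/4$, the result is

$$\frac{K\dot\Phi}{X^\kappa}\le\begin{cases}(\bar c-Bc)K/X+b+B\bar c-N/4&\text{in Case (1)},\\ \bar c+b+B\bar c-N/4&\text{in Case (2)},\\ \bar c+5b/4-B\omega/4&\text{in Case (3)}.\end{cases}$$

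Choose $B$ large, and then $N$ large, so that all three bounds are nonpositive. By Step 1, $\Phi(t_1)$ is bounded above in terms of $R$. Hence there is a constant $D_R$ such that

$$W\le D_RK^{1/4}\quad\text{on }[t_1,t_2). \tag{15}$$

**Step 3: the state and the duration.** On $[t_1,t_2)$, in Cases (2) and (3), inequality (15) gives $cX\le D_Rc_*^{1/4}X^{1/2}$. These cases therefore occur only below a level determined by $R$.

In Case (1), (15) gives $K\ge(c/D_R)^{4/5}X^{8/5}$. By (9), $\dot X<0$ above a level determined by $R$.

It follows that $X\le R_2$ on $[t_1,t_2)$, where $R_2$ depends only on $R$. By (14), $t-t_1\le K<c_*R_2^2$ on this interval, so its length is bounded. After $t_2$, Lemma 3 bounds both $X$ and the remaining length of $J$. ∎

**Remark 2.** Steps 1–3 cover the period in which $K$ need not dominate (8). Coriolis forces do not enter the energy balance (10). A rising gain adds to the shaped energy $\Psi+KP$, but it can only lower $W$. Thus $W$ grows much more slowly than $K$, until the sliding condition holds or the error has returned to the threshold.

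## III. Application: Conventional Adaptive Laws

In this section $\varpi=0$, and solutions are maximal Filippov solutions [12]. For $V=\frac12s^TMs$, (5) and (7) give

$$\dot V\le(\|\sigma\|-K)\|s\|. \tag{16}$$

### A. Monotone Adaptation

**Corollary 1.** *Let $\dot K=\varphi(\|s\|)$ and $K(0)\ge0$, where $\varphi$ is continuous, $\varphi(0)=0$, and $\varphi(x)>0$ for $x>0$. Under the assumptions of Theorem 1, every solution exists for all $t\ge0$, $K$ has a finite limit, and $e,\dot e\to0$.*

*Proof.* By Theorem 1, $\xi$, $\sigma$ and $\dot K$ are bounded, so the solution is global. Let $\|\sigma\|\le\sigma_m$. If $K$ ever exceeds $\sigma_m+1$, then by (16) $s$ vanishes from some finite time onward, and $K$ stops growing. Thus $K$ is bounded and converges.

Now $\dot s$ is bounded by (7), and $\varphi(\|s\|)$ is integrable. Barbalat's lemma gives $s\to0$, and (3) gives $e,\dot e\to0$. ∎

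Under (H0), this includes (1) for all $\alpha,\lambda>0$. Under (H1), it includes $\dot K=\alpha\|s\|^p$ for every $p>1$, on the whole class of [1].

### B. Increasing and Decreasing Adaptation

The law of [3], in the form used for comparison in [1], is

$$\dot K=\begin{cases}\bar K\|s\|\operatorname{sgn}(\|s\|-\epsilon),&K>\beta,\\ \beta,&K\le\beta,\end{cases}\qquad K(0)>\beta. \tag{17}$$

**Corollary 2.** *For the systems and references of Section II-A, assume type (U) switching, $\Omega=\lambda I$ and dissipative friction. For all $\bar K,\epsilon,\beta>0$, every solution under (17) is global, $K$ is bounded, and the conclusion of Theorem 1 holds. If $\bar K\ge1$ and $\bar K\epsilon\le1$, then*

$$\limsup_{t\to\infty}\|s\|^2\le\frac{\mu_2\epsilon^2+\bar\sigma^2/\bar K}{\mu_1}, \tag{18}$$

*where $\bar\sigma$ is independent of $\bar K,\epsilon,\beta$ and the initial conditions.*

*Proof.* The gain never falls below $\beta$. On $\{K=\beta\}$ we have $\dot K=0$ a.e., which the Filippov inclusion permits only if $\|s\|\le\epsilon$. Hence (6) holds with $\varphi(x)=\bar K(x-2\epsilon)$, and Theorem 1 applies.

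Let $\|\sigma\|\le\sigma_m$ along the solution. On any interval where $K>\max\{\beta,\sigma_m+1\}$, (16) drives $s$ to zero within a bounded time, and $K$ is constant afterwards. Since $\dot K$ is bounded, so is $K$. Consequently the solution is global, and $\|s\|\le\epsilon$ at arbitrarily large times.

If $\bar K\ge1$ and $\bar K\epsilon\le1$, then (6) also holds with $\varphi(x)=x-2$. Theorem 1 and (8) then give an ultimate bound $\bar\sigma$ on $\|\sigma\|$ with the stated independence. On each sufficiently late excursion into $\|s\|>\epsilon$, the function

$$V+\frac{\max\{\bar\sigma-K,0\}^2}{2\bar K}$$

is nonincreasing by (16). Its initial value is at most $\mu_2\epsilon^2/2+\bar\sigma^2/(2\bar K)$, which proves (18). ∎

**Remark 3.** The last step follows the argument of [3]. The new point is that the bound $\bar\sigma$, assumed there, has been proved to exist.

## IV. Sharpness of the Conditions

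Throughout this section, $G_p=G_d=0$ and $\varpi=0$.

**Theorem 2.** *Let $\dot K=\varphi(\|s\|)$, where $\varphi$ is smooth for large arguments and $\varphi(x)/x^p\to\alpha>0$ for some $p\in[0,1]$. Fix any $K(0)\ge0$. In each situation below, there are a smooth system with Properties 1–4, an admissible reference, and a solution with $\|e(t)\|\to\infty$.*

- *(a) Type (U), $n\ge2$, and $\Omega$ not a multiple of $I$. Here $g=f=d=0$ and $q^d=0$.*
- *(b) Type (C) and $n\ge4$. Here $g=f=d=0$ and $q^d$ is sinusoidal.*
- *(c) Type (U), $n\ge2$, $\Omega=\lambda I$ and $p=0$. Here $g=f=0$ and $q^d=0$.*
- *(d) Either type and any $n$, if linear negative damping is admitted.*

*The same conclusion holds for separate joint gains:*

- *(e) $\tau_i=-K_i\operatorname{sgn}s_i$ and $\dot K_i=\alpha_i|s_i|$, with any $\alpha_i>0$, $K_i(0)\ge0$, diagonal $\Omega$ and $n\ge3$. Here $g=f=d=0$ and $q^d=0$.*

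### A. Realizing a Prescribed Motion

We first prescribe a divergent motion and compute the force that the controller applies along it. The next lemma then supplies the plant.

**Lemma 4.** *Let $q(t)$ and $F(t)$ be smooth for $t\ge t_0$, with $\dot q\ne0$ and $\|\dot q\|\to\infty$. Assume:*

- *(R1) $\|q(t)-q(t')\|\ge c\min\{1,\ell(t,t')\}$, where $\ell(t,t')$ is the arc length between the two points;*
- *(R2) $\|F\|+\|\ddot q\|\le\bar c\|\dot q\|^2$;*
- *(R3) the work $A(t)=\int_{t_0}^tF^T\dot q\,dt$ satisfies $A\asymp\|\dot q\|^2$ for large $t$.*

*Then there is a smooth $M=m(q)I$, with its Christoffel matrix $C$, such that Properties 1, 3 and 4 hold and $M\ddot q+C\dot q=F$ along the motion.*

*Proof.* For $M=mI$,

$$C=\tfrac12\left[(\nabla m^T\dot q)I+\dot q\nabla m^T-\nabla m\,\dot q^T\right].$$

Property 1 is immediate. Properties 3 and 4 hold if $m\asymp1$ and $\nabla m$ is bounded. The equation to be satisfied is

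$$\frac d{dt}(m\dot q)-\tfrac12\|\dot q\|^2\nabla m=F. \tag{19}$$

By (R3), a constant $E_0$ can be chosen so that $E_0+A\asymp\|\dot q\|^2$ for all $t\ge t_0$. Put

$$m_0=\frac{2(E_0+A)}{\|\dot q\|^2},\qquad w=\frac{2}{\|\dot q\|^2}\left(\frac d{dt}(m_0\dot q)-F\right).$$

Then $m_0\asymp1$. Differentiation gives

$$\dot m_0=\frac{2(F-m_0\ddot q)^T\dot q}{\|\dot q\|^2}=w^T\dot q.$$

By (R2), $|\dot m_0|\le\bar c\|\dot q\|$, so $w$ is bounded. It remains to extend the value $m_0$ and the gradient $w$ off the curve.

Parametrize the curve by arc length $\ell$. Its curvature is bounded by (R2). Together with (R1), this gives a tubular neighborhood of fixed radius $\delta$. Each point of the tube is uniquely $q(\ell)+y$ with $y$ normal to the curve, and the coordinates $\ell,y$ have bounded derivatives.

Choose a smooth positive function $\delta_1(\ell)\le\delta$ with

$$|\delta_1'|\le1,\qquad \delta_1\|dw/d\ell\|\le1,\qquad \delta_1\|w\|\le\tfrac12\min\{1,\inf m_0\}.$$

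Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one near zero and to zero on $[1/2,\infty)$. In the tube, set

$$m=1+\chi\!\left(\frac{\|y\|^2}{\delta^2}\right)(m_0-1)+\chi\!\left(\frac{\|y\|^2}{\delta_1^2}\right)w^Ty,$$

and set $m=1$ elsewhere. At the initial end, extend the data slightly backward and cut $m-1$ off on the added piece.

These choices give $m\asymp1$ and a bounded gradient. On the curve, $m=m_0$ and $\nabla m=w$, so (19) holds. ∎

Two further facts are used below. First, (R1) holds on a forward half of any regular injective curve $q=e^{\nu\theta}k(\theta)$, where $\nu>0$ and $k$ is smooth, periodic and nowhere zero. For bounded parameter differences, compactness and self-similarity make chord and arc comparable. For large differences, the two norms differ by at least a constant.

Second, let $k$ be continuous and periodic, and let $\nu/3\le\gamma\le2\nu$. Integration by parts gives

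$$\int_{\theta_0}^\theta e^{\gamma x}\big(k(x)+O(\nu)\big)\,dx=\frac{e^{\gamma\theta}}{\gamma}\big(\langle k\rangle+O(\nu)\big) \tag{20}$$

for all sufficiently large $\theta$. The constants in $O(\nu)$ do not depend on the small parameter $\nu$. Additive constants, including initial gains, are absorbed in (20).

### B. Proof of Theorem 2

Each motion is started far enough out that $\|s\|$ is large throughout. Coordinates that are not mentioned are identically zero.

**(a) Unequal slopes.** Let $z_1,z_2$ be orthonormal eigenvectors of $\Omega$ with eigenvalues $\omega_1\ne\omega_2$. Put

$$z(\theta)=\frac{\cos\theta}{\sqrt{\omega_1}}z_1+\frac{\sin\theta}{\sqrt{\omega_2}}z_2,\qquad \psi=\frac1{\|\Omega z\|}.$$

Then $z^T\Omega z=1$, $z^T\Omega z'=0$, and $\psi$ is not constant. Fix $\delta>0$ so small that $\rho=1+\delta\psi'$ is positive. Integration by parts gives

$$\langle-\psi\rho'\rangle=\delta\langle\psi'^2\rangle>0. \tag{21}$$

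Prescribe the regular injective spiral

$$q=e^{\nu\theta}\rho(\theta)z(\theta),\qquad \dot\theta=\nu e^{-(1-p)\nu\theta/3}.$$

Since $\dot\theta\le\nu$, we have $s=e^{\nu\theta}(\rho\Omega z+O(\nu))$ and $u=\psi\Omega z+O(\nu)$.

Let $\gamma=(1+2p)\nu/3$ and $k=\alpha(\rho/\psi)^p$. For large $\theta$,

$$\frac{dK}{d\theta}=\frac{e^{\gamma\theta}}{\nu}\big(k+O(\nu)\big).$$

By (20), $K=K_*e^{\gamma\theta}(1+O(\nu))$ with $K_*=\langle k\rangle/(\nu\gamma)$. For $F=-Ku$,

$$\frac{dA}{d\theta}=K_*e^{(\gamma+\nu)\theta}\big(-\psi\rho'+O(\nu)\big).$$

Fix $\nu$ small. Then (20) and (21) give $A\asymp e^{(\gamma+\nu)\theta}\asymp\|\dot q\|^2$. Both $\|F\|$ and $\|\ddot q\|$ are $O(e^{\gamma\theta})$, so Lemma 4 applies.

**(b) Componentwise switching.** Let $\gamma=(p+1)/2$, and take $\delta>0$ small. Prescribe

$$q_1=q_1^d=12\sin t,\qquad q_i=t+\delta t^\gamma\cos(t-2\pi i/3),\quad i=2,3,4,$$

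with all other reference components zero. Then $s_1=0$, while $s_2,s_3,s_4$ are positive and of order $t$. Thus $K$ increases, and $K\asymp t^{2\gamma}\asymp\|\dot q\|^2$ for large $t$.

On $s_1=0$, any $u_1\in[-1,1]$ is admissible. Take $u_1=-(1/2+k/t)\cos t$, where $k$ is a positive constant and $t_0>2k$. Since $q_2+q_3+q_4=3t$, the force $F=-Ku$ has power

$$\dot A=K\left(3\cos2t+\frac{12k\cos^2t}{t}\right).$$

By parts, the first term integrates to at most $3K(t)$ in magnitude. The second integrates to a quantity of order $kt^{2\gamma}$ for large $t$. Hence (R3) holds if $k$ is large. Condition (R2) follows from $\|\ddot q\|=O(t^\gamma)$.

The unit tangent turns at a bounded rate in $t$, so chord and arc are comparable when $|t-t'|$ is below a fixed constant. Otherwise, $\|q(t)-q(t')\|\ge\sqrt3\,|t-t'|\ge c$. This proves (R1), and Lemma 4 applies.

**(c) Bounded rate.** For large integers $j$, consider the radial segments

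$$S_j=\{x(\cos\ln j,\ \sin\ln j):\ j\le x\le2j\}.$$

They are uniformly separated. Indeed, for $j<j'<3j$ the angle between them lies in $[1/j',\ln3]$. For $j'\ge3j$, their radii differ by at least $j$.

Join $S_j$ to $S_{j+1}$ by a smooth U-turn in the sector between them, at the outer ends for even $j$ and at the inner ends for odd $j$. In the local radial and transverse frame, the offsets between these ends tend to $(2,2)$ and $(1,1)$, respectively. The turns can therefore be chosen to converge smoothly to two fixed embedded shapes. The resulting curve has bounded curvature and turns of bounded length, and it satisfies (R1).

Traverse the curve with speed $\nu t$, starting on $S_{j_0}$ at $t_0=j_0/\sqrt\nu$. The index at time $t$ is $\sqrt\nu\,t+O(1)$. For small fixed $\nu$, it follows that $\|q\|\asymp t$ and $\|\dot q\|\le\lambda\|q\|/2$. Thus $\|s\|\to\infty$, $\dot K$ is bounded, and $u=q/\|q\|$ on the segments.

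Take $d=-\bar d\,\dot q/\|\dot q\|$, regarded as a function of time, and $F=-Ku-d$. Then

$$A=\frac{\bar d\nu}{2}(t^2-t_0^2)-\int K\,d\|q\|-\int K\dot q^T\left(u-\frac q{\|q\|}\right)dt.$$

The first integral is $O(t^2)$ by parts. The second is $O(t^2)$, because $K=O(t)$ and the turns have total length $O(t)$. Neither depends on $\bar d$, so (R3) holds for large $\bar d$. Condition (R2) follows from $\|F\|=O(t)$ and bounded curvature. Lemma 4 applies.

**(d) Negative damping.** Take $M=I$, $f=-f_b\dot q$ and $g=d=q^d=0$. Let $q=yz$, where $z$ is a unit eigenvector of $\Omega$ with eigenvalue $\lambda$. For type (C), choose a coordinate vector. For large positive $y$ and $\dot y$,

$$\ddot y=f_b\dot y-K,\qquad \dot K\le2\alpha(\dot y+\lambda y).$$

Let $f_b>2+2\alpha(1+\lambda)$. Whenever $\dot y\ge\max\{y,K\}$, we have $\ddot y>\max\{\dot y,\dot K\}$. The inequality $\dot y\ge\max\{y,K\}$ is therefore preserved, and $y$ grows exponentially.

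**(e) Separate gains.** Let $\lambda_i$ be the diagonal entries of $\Omega$. For $i=1,2,3$, put

$$k_i(\theta)=0.1+\big(1+2\cos(\theta-2\pi i/3)\big)^2.$$

Expansion gives $\langle k_i\rangle=3.1$, $\langle k_i^2\rangle=19.61$ and $\sum_ik_i=9.3$. Prescribe

$$q_i=\frac{e^{\nu\theta}k_i(\theta)}{\sqrt{\alpha_i\lambda_i}},\qquad \theta=\nu t.$$

The curve is regular and injective because $\sum_i\sqrt{\alpha_i\lambda_i}\,q_i=9.3e^{\nu\theta}$. For small $\nu$, $s_i=\lambda_iq_i(1+O(\nu))>0$. By (20),

$$K_i=\nu^{-2}\sqrt{\alpha_i\lambda_i}\,e^{\nu\theta}\big(3.1+O(\nu)\big).$$

For $F_i=-K_i$, integration by parts and (20) give

$$A=\sum_i\left(\int q_i\,dK_i-K_iq_i\right)+\text{const}=\frac{3e^{2\nu\theta}}{\nu^2}\left(\frac{19.61}{2}-3.1^2+O(\nu)\right).$$

Since $9.805>9.61$, a small fixed $\nu$ yields $A\asymp e^{2\nu\theta}\asymp\|\dot q\|^2$. Both $\|F\|$ and $\|\ddot q\|$ are $O(e^{\nu\theta})$, so Lemma 4 applies. ∎

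### C. Exact Thresholds

Consider $\tau=-Ku$ with $\dot K=\alpha\|s\|^p$ off the sliding surface and $\dot K=0$ on it, where $\alpha>0$ and $p\ge0$. Corollary 1 and Theorem 2 give Table I. Each condition is necessary and sufficient for global asymptotic tracking of every admissible reference on every system in the stated class.

**Table I. Conditions on the adaptation exponent**

| Friction | Switching | $\Omega$ | Joints | Condition |
|---|---|---|---|---|
| Dissipative | (U) | $\lambda I$ | $n\ge2$ | $p>0$ |
| Dissipative | (U) | not a multiple of $I$ | $n\ge2$ | $p>1$ |
| Dissipative | (C) | diagonal | $n\ge4$ | $p>1$ |
| Property 2 only | (U) or (C) | any admissible | $n\ge1$ | $p>1$ |

**Remark 4.** The inertia matrices in Theorem 2 are constructed for the given controller. They show that no proof based only on Properties 1–4 can cover the failing cases. They do not show that a particular industrial robot diverges.

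## V. Conclusions

For EL systems with Properties 1–4 and bounded references, a quadratic uncertainty bound does not call for a quadratic switching gain. With unit-vector switching, equal slopes and dissipative friction, the conventional adaptive laws are globally stable as they stand. In the other single-gain configurations considered, a superlinear adaptation rate is sufficient, and Table I shows where the usual linear rate is not. The results concern continuous-time state feedback without input saturation. Sharp thresholds with an added PD term, and for componentwise switching with a shared gain and fewer than four joints, remain to be determined.
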